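\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title[Bandwidth thresholds in operator norm]{Sharp bandwidth thresholds for the operator norm consistency of transformation kernel estimators of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seck, Ba and Lo studied the strong consistency of the transformation kernel estimator of a bivariate copula in supremum norm, uniformly over $c\log n/n\le h\le b_n$. We determine when this can be strengthened to convergence in norm of the associated Markov operator. The kernel is nonnegative and compactly supported, and the margins of the estimator are first made uniform. Only copulas with a compact operator can be limits. If the derivative of the transformation is bounded above and below on its support, consistency holds for all of them, for every $c>0$ and every $b_n\to0$. Neither the order $\log n/n$ nor the lower bound on the derivative can be relaxed: in either case we construct a nearly independent copula whose estimated maximal correlation has upper limit one. For the Probit transformation, the lower endpoint $a_n$ of the range must satisfy $a_n\sqrt{\log n}\to\infty$, and this suffices. For both kinds of transformation we also find the exact condition for estimating the maximal correlation of every copula.
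\end{abstract}

\maketitle

\section{Introduction}
Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector with continuous margins $F$, $G$ and copula $C$. Put $U_i=F(X_i)$, $V_i=G(Y_i)$, and let $R_i$, $S_i$ be the ranks of $X_i$, $Y_i$ among the first $n$ observations. The transformation kernel estimator of Omelka \textit{et al.} \cite{ogv} (2009) is
\begin{equation}\label{est}
\hat C_{n,h}^{(T)}(u,v)=\frac1n\sum_{i=1}^nK\left(\frac{\phi^{-1}(u)-x_{R_i}}{h}\right)K\left(\frac{\phi^{-1}(v)-x_{S_i}}{h}\right),
\end{equation}
where $x_r=\phi^{-1}(r/(n+1))$. The following conditions are in force throughout:
\begin{itemize}
\item[(K)] $K$ is the distribution function of a bounded symmetric probability density $k$ supported on $[-1,1]$;
\item[(T)] $\phi$ is a continuous distribution function which has a continuous derivative on the interval $J_\phi=\{0<\phi<1\}$, with $0<\phi'\le D<\infty$ there.
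\end{itemize}
Write $d=\inf_{J_\phi}\phi'$, and call $\phi$ \emph{flat} if $d>0$. The uniform distribution function is flat. The Probit transformation, for which $\phi$ is the standard Gaussian distribution function $\Phi$, is not.

Seck, Ba and Lo \cite{sbl} (2016) studied the almost sure convergence of \eqref{est} to $C$ in supremum norm, uniformly over $c\log n/n\le h\le b_n$. In that norm the lower endpoint plays no role, as \eqref{sup} below shows, and the unsmoothed empirical copula is consistent as well. We ask whether the same range gives consistency in a norm for which smoothing is needed, and whether $\log n/n$ then becomes a true limit.

A copula $C$, with probability measure $\mu$, has a Markov operator $T_C$ on $L^2[0,1]$, given by $\langle f,T_Cg\rangle=\int f(u)g(v)\,d\mu$; see Olsen \textit{et al.} \cite{odn} (1996). The operator norm $\|T_C-T_{C'}\|$ dominates the supremum distance. It also controls the probabilities of all Borel product sets, the regressions of all functions in the unit ball of $L^2$, and all canonical correlations. The first of these is the maximal correlation of R\'enyi \cite{ren} (1959),
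$$\rho(C)=\|T_C-T_\Pi\|,\qquad \Pi(u,v)=uv.$$

The estimator \eqref{est} becomes a copula after a nonrandom correction of its margins. Given the data, let
$$(X^*,Y^*)=(x_{R_\iota}+hZ,\;x_{S_\iota}+hZ'),$$
where $\iota$ is uniform on $\{1,\dots,n\}$, $Z$ and $Z'$ have density $k$, and the three are independent. Both coordinates have the distribution function $L(y)=n^{-1}\sum_rK((y-x_r)/h)$. The copula $C^*_{n,h}$ of $(X^*,Y^*)$ satisfies
$$\hat C^{(T)}_{n,h}(u,v)=C^*_{n,h}\big(L\circ\phi^{-1}(u),L\circ\phi^{-1}(v)\big).$$
Let $T_{n,h}$ be its operator and $\rho_{n,h}$ its maximal correlation. For nonrandom sequences $0<a_n\le b_n\to0$, we study the two properties
\begin{align}
\sup_{a_n\le h\le b_n}\|T_{n,h}-T_C\|&\to0\quad\text{almost surely},\tag{O}\label{O}\\
\sup_{a_n\le h\le b_n}|\rho_{n,h}-\rho(C)|&\to0\quad\text{almost surely}.\tag{M}\label{M}
\end{align}
Clearly \eqref{O} implies \eqref{M}. Since $T_{n,h}$ has finite rank, \eqref{O} forces $T_C$ to be compact, in which case we call $C$ \emph{compact}. Our main result is that, for flat $\phi$, the ranges $[c\log n/n,b_n]$ with arbitrary $c>0$ are exactly the widest on which \eqref{O} holds for every compact copula.

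Earlier results on smoothed empirical copulas that go beyond the supremum norm include convergence of the conditional distributions. For checkerboards with $n^s$ cells per axis, $s<1/2$, see Junker \textit{et al.} \cite{jgt} (2021), and for recent refinements, Sch\"arer and Trutschnig \cite{st} (2026) and Ansari and Wiesel \cite{aw} (2026). Such convergence does not control $\rho$. Michaeli \textit{et al.} \cite{mwl} (2016) estimate canonical correlations from a kernel density estimate. Fukumizu \textit{et al.} \cite{fbg} (2007) prove norm convergence in probability, under compactness alone, for a reproducing kernel estimator whose regularization parameter decays more slowly than $n^{-1/3}$. For $N$ fixed cells and known margins, the matrix Bernstein inequality of Tropp \cite{tro} (2012) gives the sufficient condition $N\log N/n\to0$; see Chen and Christensen \cite{cc} (2018). That condition corresponds to $nh/\log n\to\infty$, and our sufficiency proof for \eqref{M} adapts this argument. It does not reach $h=c\log n/n$. To our knowledge, the consistency at this scale and the matching lower bounds are new.

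The ranks help because they fill every window evenly, so that the data form a nearly regular bipartite graph. Regularity is known to restore the spectral concentration of sparse random graphs; see Friedman \textit{et al.} \cite{fks} (1989), Feige and Ofek \cite{fo} (2005) and Le \textit{et al.} \cite{llv} (2017). From this literature we borrow the counting of edges between small sets, and the passage from discrepancy to norm due to Bilu and Linial \cite{bl} (2006).

Section 2 contains the main theorems and their proofs. Section 3 draws the consequences for bandwidth selection. Section 4 gives an exact series test for the example simulated in \cite{sbl}. A result on checkerboards is proved in the Appendix.

\section{Main results}
Throughout, $0<a_n\le b_n\to0$ and $\lambda=\liminf_{n\to\infty}na_n/\log n\in[0,\infty]$.

\begin{theorem}\label{t1}
Let $\phi$ be flat.
\begin{itemize}
\item[(i)] For a copula with a bounded density, \eqref{O} holds if and only if $na_n\to\infty$.
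\item[(ii)] \eqref{O} holds for every compact copula if and only if $\lambda>0$.
\item[(iii)] \eqref{M} holds for every copula if and only if $\lambda=\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t2}
Suppose that $\lambda=0$, or that $\lambda<\infty$ and $\phi$ is not flat. Then, for every $\varepsilon\in(0,1)$, there is an absolutely continuous compact copula $C$ such that
$$\rho(C)\le\varepsilon\qquad\text{and}\qquad\limsup_{n\to\infty}\rho_{n,a_n}=1\quad\text{almost surely}.$$
\end{theorem}

\begin{theorem}\label{t3}
For $\phi=\Phi$, the following are equivalent:
\begin{itemize}
\item[(i)] \eqref{O} holds for every compact copula;
\item[(ii)] \eqref{M} holds for every copula;
\item[(iii)] $a_n\sqrt{\log n}\to\infty$.
\end{itemize}
\end{theorem}

Theorems \ref{t1} and \ref{t2} settle the question for the range used in \cite{sbl}.

\begin{corollary}\label{c1}
Let $\phi$ satisfy {\rm(T)} and let $a_n=c\log n/n$, with any $c>0$. Then \eqref{O} holds for every compact copula if and only if $\phi$ is flat.
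\end{corollary}

We first fix some notation. Lebesgue measure is written $|\cdot|$, and
$$\eta_C(t)=\sup\left\{\frac{\mu(A\times B)}{\sqrt{|A||B|}}:0<|A|,|B|\le t\right\}.$$
Normalized indicators of sets with vanishing measure tend weakly to zero. Hence $\eta_C(t)\to0$ as $t\to0$ when $C$ is compact. If $C$ has a density bounded by $c_0$, it is compact and $\eta_C(t)\le c_0t$.

We identify the rank $r$ with the cell $I_r=((r-1)/n,r/n]$, and functions of the rank with step functions. Define operators $Q=Q_{n,h}$ and $P_n$ on $L^2[0,1]$ by
$$Qf(r)=\int f(L(x_r+hz))k(z)\,dz,\qquad\langle f,P_ng\rangle=n\sum_{i=1}^n\int_{I_{R_i}}f\int_{I_{S_i}}g.$$
Both are positive and preserve constants and integrals, so they are contractions. Conditioning on $\iota$ gives
\begin{equation}\label{fact}
T_{n,h}=Q^*P_nQ.
\end{equation}
Counting the $x_r$ below $y\pm h$ shows that $|L(y)-\phi(y)|\le Dh+1/n$ for all $y$. Thus
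\begin{equation}\label{move}
\left|L(x_r+hz)-\frac r{n+1}\right|\le2Dh+\frac1n,\qquad|z|\le1.
\end{equation}
Let $\widetilde C_n$ be the empirical distribution function of the $(U_i,V_i)$. Each coordinate of $(R_i,S_i)/(n+1)$ is within $\|\widetilde C_n-C\|_\infty+1/n$ of that of $(U_i,V_i)$. So \eqref{move} and the Lipschitz property of $C$ yield
\begin{equation}\label{sup}
\|C^*_{n,h}-C\|_\infty\le3\|\widetilde C_n-C\|_\infty+4Dh+4/n.
\end{equation}

For the Probit transformation we need the spacings of the $x_r$. Put $\bar r=\min(r,n+1-r)$. By Mills' ratio, $\Phi'(\Phi^{-1}(u))$ is of exact order $u\sqrt{\log(1/u)}$ on $(0,1/2]$. The mean value theorem then gives an absolute constant $\kappa\ge1$ such that
\begin{equation}\label{space}
\frac1{\kappa\bar r\sqrt{\log n}}\le x_{r+1}-x_r\le\frac\kappa{\bar r\sqrt{\log(2n/\bar r)}},\qquad1\le r<n.
\end{equation}

The proofs rest on four lemmas. The first compares the kernel with block averages, for all bandwidths at once. A \emph{block} is a set of consecutive ranks, and its \emph{diameter} is that of the corresponding points $x_r$. Each partition into blocks has an orthogonal projection $E$, which averages over the blocks. Let $\beta_n(m)$ be the supremum of $\|(\Id-E)Q_{n,h}\|$ over all $h\ge a_n$ and all partitions into blocks of at most $2m$ ranks. Put
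$$\omega(\delta)=\sup_{|t|\le\delta}\int|k(z+t)-k(z)|\,dz,$$
which tends to zero with $\delta$.

\begin{lemma}\label{l1}
{\rm(a)} If $\phi$ is flat, then $\beta_n(m)^2\le\omega\big(2m/(dna_n)\big)$.

{\rm(b)} If $\phi=\Phi$ and $a_n\sqrt{\log n}\to\infty$, then $\beta_n(n^{1/4})\to0$.
\end{lemma}

\begin{proof}(\textbf{Lemma \ref{l1}})
Put $k_r(y)=h^{-1}k((y-x_r)/h)$. If $|x_r-x_s|\le\delta h$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\begin{split}
|Qf(r)-Qf(s)|^2&\le\int|k_r-k_s|\int(f\circ L)^2(k_r+k_s)\\
&\le\omega(\delta)\big[Q(f^2)(r)+Q(f^2)(s)\big].
\end{split}
\end{equation}
A variance is half the mean squared difference of two independent copies. Hence every block $A$ of diameter at most $\delta h$ satisfies
\begin{equation}\label{block}
\int_A(Qf-EQf)^2\le\omega(\delta)\int_AQ(f^2).
\end{equation}
Since $\int Q(f^2)=\|f\|^2$, and $x_{r+1}-x_r\le1/(dn)$ for flat $\phi$, part (a) follows.

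For (b), fix $\delta>0$ and an integer $p\ge2$, and let $n$ be large. If $r\le\sqrt n$ and $p(r-1)<s\le pr$, then \eqref{space} gives $0\le x_s-x_r\le2\kappa p/\sqrt{\log n}\le\delta a_n$. By \eqref{cs},
$$Qf(r)^2\le2Qf(s)^2+2\omega(\delta)\big[Q(f^2)(r)+Q(f^2)(s)\big].$$
Average over the $p$ values of $s$ and sum over $r$. The ranges of $s$ are disjoint, so
$$\frac1n\sum_{r\le\sqrt n}Qf(r)^2\le\left(\frac2p+4\omega(\delta)\right)\|f\|^2.$$
The same bound holds for the upper tail. A block contained in $\{\bar r\le\sqrt n\}$ contributes no more to $\|Qf-EQf\|^2$ than to $\|Qf\|^2$. Every other block has diameter $O(n^{-1/4})\le\delta a_n$ by \eqref{space}, so \eqref{block} applies to it. Thus $\limsup\beta_n(n^{1/4})^2\le4/p+9\omega(\delta)$, which is arbitrarily small.
\end{proof}

The second lemma is the source of all our lower bounds. Call two ranks $r,s$, possibly equal, \emph{neighbours} if $|x_r-x_s|\le2h$.

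\begin{lemma}\label{l2}
Let $\mathcal I$ be a set of $\ell\ge1$ observations. Suppose that each of the sets $\{R_i:i\in\mathcal I\}$ and $\{S_i:i\in\mathcal I\}$ has at most $M$ neighbours in total. Then
$$\|T_{n,h}-T_C\|\ge\frac\ell M-\eta_C\left(\frac Mn\right),\qquad\rho_{n,h}\ge\frac\ell M-\frac Mn.$$
If $M=\ell<n$, then $\rho_{n,h}=1$.
\end{lemma}

\begin{proof}(\textbf{Lemma \ref{l2}})
Given the data, consider the event that $|X^*-x_{R_i}|\le h$ for some $i\in\mathcal I$, and the event that $|Y^*-x_{S_i}|\le h$ for some $i\in\mathcal I$. Each has probability at most $M/n$, and both contain $\{\iota\in\mathcal I\}$, of probability $\ell/n$. The variable $X^*$ is almost surely a function of $L(X^*)$, and likewise for $Y^*$. So, up to null sets, the events are $\{L(X^*)\in A\}$ and $\{L(Y^*)\in B\}$, with $|A|,|B|\le M/n$. Test $T_{n,h}-T_C$ and $T_{n,h}-T_\Pi$ on the normalized indicators of $A$ and $B$ to get the two bounds. If $M=\ell<n$, the two events coincide and are nontrivial, so their indicators have correlation one.
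\end{proof}

For $\phi=\Phi$ and $r<s$, \eqref{space} gives $x_s-x_r\ge\log(s/r)/(\kappa\sqrt{\log n})$. The neighbours of $r$ therefore lie in $[re^{-y},re^y]$, with $y=2\kappa h\sqrt{\log n}$. By symmetry,
\begin{equation}\label{nb}
\#\{\text{neighbours of }r\}\le1+2\bar r\sinh\big(2\kappa h\sqrt{\log n}\big).
\end{equation}

The third lemma says that even a faint diagonal component produces an isolated cluster of order $\log n$ observations. For $\alpha\in(0,1)$ put
$$\theta(\alpha)=\frac1{4\log(e^3/\alpha)},\qquad\ell=\ell(n,\alpha)=\lfloor\theta(\alpha)\log n\rfloor,\qquad N=N(n,\alpha)=\lfloor n/\ell\rfloor.$$
Let $J_1,\dots,J_N$ be the partition of $(0,1]$ into intervals of length $1/N$.

\begin{lemma}\label{l3}
Let $\alpha\in(0,1)$ and $D'>d$. There is $n_0=n_0(\alpha,D',\phi)$ with the following property. If $n\ge n_0$ and $\mu(J_j\times J_j)\ge\alpha/N$ for all $j$, then, with probability at least $1-n^{-2}$,
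$$\rho_{n,h}\ge\frac\ell{\ell+8D'nh}-n^{-1/3}\qquad\text{for all }0<h\le n^{-1/2}.$$
\end{lemma}

\begin{proof}(\textbf{Lemma \ref{l3}})
Choose an open interval $\Theta\subset(0,1)$ on which $\phi'\circ\phi^{-1}\le D'$, and let $\Theta_0$ be its middle third. Call $J_j\subset\Theta_0$ \emph{good} if $J_j\times J_j$ contains exactly $\ell$ of the points $(U_i,V_i)$ and no other point has a coordinate in $J_j$. For large $n$, this has probability at least
$$\binom n\ell\left(\frac\alpha N\right)^\ell\left(1-\frac2N\right)^n\ge\alpha^\ell e^{-3\ell}\ge n^{-1/4}.$$
So the number of good intervals has mean at least $n^{2/3}$. Changing one observation changes this number by at most $4$. By the bounded differences inequality, it is zero with probability at most $\exp(-n^{1/3}/8)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of exponentially small probability, all $R_i/(n+1)$ and $S_i/(n+1)$ lie within $|\Theta_0|/2$ of $U_i$ and $V_i$. None of these bounds depends on $C$.

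The $\ell$ points of a good interval have consecutive ranks in both coordinates. Neighbours satisfy $|r-s|/(n+1)\le2Dh$, so, for large $n$, every neighbour $s$ of these ranks has $s/(n+1)\in\Theta$. There the spacings are at least $1/(D'(n+1))$. Hence Lemma \ref{l2} applies with $M=\ell+8D'nh\le n^{2/3}$.
\end{proof}

\begin{lemma}\label{l4}
Let $\mathcal N$ be an infinite set of positive integers and $\varepsilon\in(0,1)$. There is an absolutely continuous compact copula with $\rho(C)\le\varepsilon$ such that, almost surely, for infinitely many $n\in\mathcal N$, some observation has $R_i=S_i=1$.
\end{lemma}

\begin{proof}(\textbf{Lemma \ref{l4}})
Take $n_j\in\mathcal N$ with $n_1\ge4$ and $n_{j+1}\ge2^jn_j$. The intervals $A_j=(1/(2n_j),1/n_j]$ are disjoint. With $g=1-\sum_jj^{-1}\ind_{A_j}\ge0$, the function
$$\sum_{j\ge1}\frac{\ind_{A_j}(u)\ind_{A_j}(v)}{j|A_j|}+\frac{g(u)g(v)}{\int g}$$
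is the density of a copula $C'$. Its operator is the sum of a diagonal operator with eigenvalues $1/j$ and an operator of rank one. So $C=(1-\varepsilon)\Pi+\varepsilon C'$ is compact, and $\rho(C)\le\varepsilon$.

For $j\ge2$, consider the event that exactly one index $i\in(n_{j-1},n_j]$ has $\min(U_i,V_i)\le1/n_j$, and that this observation lies in $A_j\times A_j$. These events are independent, with probabilities at least
$$\frac{n_j}2\cdot\frac\varepsilon{2jn_j}\left(1-\frac2{n_j}\right)^{n_j}\ge\frac\varepsilon{64j}.$$
Hence infinitely many occur. The probability that some $i\le n_{j-1}$ has $\min(U_i,V_i)\le1/n_j$ is at most $2^{2-j}$, so this happens for finitely many $j$ only. The claim follows with $n=n_j$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{t1}})
We use the following result, which is proved in the Appendix.

\begin{proposition}\label{p1}
Let $m_n=o(n)$ be positive integers, and let $E_n$ be the projection of a nonrandom partition into blocks whose sizes lie in $[m_n,2m_n]$. Suppose that either
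\begin{itemize}
\item[(a)] $C$ is compact and $\liminf m_n/\log n>0$, or
\item[(b)] $C$ has a bounded density and $m_n\to\infty$.
\end{itemize}
Then $\|E_nP_nE_n-T_C\|\to0$ almost surely.
\end{proposition}

\noindent\textbf{Sufficiency in (i) and (ii).}
Take any sequence $h_n\le b_n$. By \eqref{move}, $Qf\to f$ in $L^2$ for continuous $f$, hence for all $f$. Also $\|Q^*f-f\|^2\le2\|f\|^2-2\langle f,Qf\rangle\to0$. Strong convergence of contractions is uniform on compact sets. So, for compact $C$,
$$\|Q^*T_CQ-T_C\|\le\|(Q^*-\Id)T_C\|+\|(Q^*-\Id)T_C^*\|\to0.$$
Under the assumptions of Proposition \ref{p1}, we therefore have
\begin{equation}\label{mid}
\sup_{0<h\le b_n}\|Q^*E_nP_nE_nQ-T_C\|\to0\quad\text{almost surely}.
\end{equation}
Together with \eqref{fact}, this gives, almost surely,
\begin{equation}\label{key}
\limsup_{n\to\infty}\sup_{a_n\le h\le b_n}\|T_{n,h}-T_C\|\le2\limsup_{n\to\infty}\beta_n(m_n).
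\end{equation}
For (i), take $m_n=\lceil\sqrt{na_n}\rceil$. The right side vanishes by Lemma \ref{l1}(a). For (ii), take $m_n=\lceil\delta\log n\rceil$. The right side is at most $2\omega\big(3\delta/(d\min(\lambda,1))\big)^{1/2}$, and we let $\delta\to0$ along a sequence.

\medskip
\noindent\textbf{Sufficiency in (iii).}
We show, for any $\phi$ and any $C$, that \eqref{M} holds if there are integers $m_n$ with
\begin{equation}\label{mn}
m_n=o(n),\qquad m_n/\log n\to\infty,\qquad\beta_n(m_n)\to0.
\end{equation}
For flat $\phi$ and $\lambda=\infty$, the choice $m_n=\lceil\sqrt{na_n\log n}\rceil$ has these properties.

Cut $(0,1]$ into $N=\lceil n/m_n\rceil$ equal intervals $J_j$. Let $p$ be the matrix with entries $\mu(J_j\times J_l)$, and $\hat p$ the matrix of the corresponding frequencies of the $(U_i,V_i)$. We apply \cite[Theorem 1.6]{tro}. It states that independent centred $N\times N$ matrices $Z_i$, with $\|Z_i\|\le b$ and with $\|\sum\mathbb EZ_iZ_i^*\|$, $\|\sum\mathbb EZ_i^*Z_i\|\le\sigma^2$, satisfy
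$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2N\exp\left(-\frac{t^2}{2\sigma^2+2bt/3}\right).$$
The rows and columns of $p$ sum to $1/N$, so $N(\hat p-p)$ is such a sum with $b=2N/n$ and $\sigma^2=N/n$. By \eqref{mn}, $\|N(\hat p-p)\|\to0$ almost surely. By Chernoff's bound, the row and column sums of $\hat p$ are uniformly $(1+o(1))/N$, almost surely.

The $J_j$ thus induce two partitions of the ranks, one for each coordinate, into blocks of at most $2m_n$ ranks. Let $E$ and $E'$ be their projections. Let $f,g$ be centred with norm one, and let $f_j$, $g_l$ be the values of $EQf$, $E'Qg$ on the blocks. These two step functions are centred with norm at most one. Hence $N^{-1}\sum f_j^2\le1+o(1)$ and $N^{-1}\sum f_j=o(1)$, and likewise for the $g_l$. Uniformly in $f$, $g$ and $h\ge a_n$,
$$\langle f,T_{n,h}g\rangle\le\sum_{j,l}\hat p_{jl}f_jg_l+2\beta_n(m_n)\le\sum_{j,l}p_{jl}f_jg_l+o(1)\le\rho(C)+o(1).$$
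Conversely, $\rho(C)$ is the supremum of $\langle f,T_Cg\rangle$ over continuous centred $f,g$ of norm one. For each such pair, \eqref{sup} and the Glivenko--Cantelli theorem give $\langle f,T_{n,h}g\rangle\to\langle f,T_Cg\rangle$, uniformly in $h\le b_n$. This proves \eqref{M}.

\medskip
\noindent\textbf{Necessity.}
If $na_n\le A<\infty$ along a subsequence, Lemma \ref{l2} applies to any one observation with $h=a_n$ and $M=1+8DA$. So \eqref{O} fails, which completes (i). Necessity in (ii) is contained in Theorem \ref{t2}.

For (iii), let $\lambda<\infty$ and $C(u,v)=(1-\alpha)uv+\alpha\min(u,v)$, so that $\rho(C)=\alpha$. Lemma \ref{l3} with $D'=2D$ and the Borel--Cantelli lemma give, almost surely,
$$\limsup_{n\to\infty}\rho_{n,a_n}\ge\frac{\theta(\alpha)}{\theta(\alpha)+16D\lambda}.$$
The right side exceeds $\alpha$ for small $\alpha$, because $\theta(\alpha)/\alpha\to\infty$. So \eqref{M} fails.
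\end{proof}

\begin{proof}(\textbf{Theorem \ref{t2}})
The hypothesis says that $\lambda<\infty$ and $d\lambda=0$. Put $\alpha_j=\varepsilon2^{-j}$ for $j\ge1$. We can choose $D_j>d$ and $\lambda_j>\lambda$ with $8D_j\lambda_j\le\theta(\alpha_j)/j$. Next choose increasing integers $n_j\ge n_0(\alpha_j,D_j,\phi)$ such that
$$a_{n_j}\le\lambda_j\frac{\log n_j}{n_j}\le n_j^{-1/2},\qquad\theta(\alpha_j)\log n_j\ge1.$$
Then $\ell_j=\ell(n_j,\alpha_j)$ satisfies $8D_jn_ja_{n_j}\le2\ell_j/j$.

Let $\Delta_N$ be the copula with density $N$ on the $N$ diagonal squares of side $1/N$, and define
$$C=(1-\varepsilon)\Pi+\sum_{j\ge1}\alpha_j\Delta_{N(n_j,\alpha_j)}.$$
This copula is absolutely continuous, and $\rho(C)\le\varepsilon$. It is compact, since its operator is a norm convergent sum of operators of finite rank. For each $j$, it satisfies the hypothesis of Lemma \ref{l3} with $n=n_j$ and $\alpha=\alpha_j$. By the Borel--Cantelli lemma, almost surely, for all large $j$,
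$$\rho_{n_j,a_{n_j}}\ge\frac1{1+2/j}-n_j^{-1/3}.$$
The right side tends to one.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{t3}})
Assume (iii) and take $m_n=\lceil(\log n)^2\rceil$. Lemma \ref{l1}(b) gives $\beta_n(m_n)\to0$. Then (i) follows from \eqref{key} and (ii) from \eqref{mn}; neither of those arguments used flatness.

If (iii) fails, there is $A<\infty$ with $a_n\sqrt{\log n}\le A$ on an infinite set $\mathcal N$. By \eqref{nb}, for $n\in\mathcal N$ and $h=a_n$, the rank $1$ has at most $M=1+2\sinh(2\kappa A)$ neighbours. Take the copula of Lemma \ref{l4} with $\varepsilon<1/M$. Lemma \ref{l2} gives $\limsup\rho_{n,a_n}\ge1/M>\rho(C)$ almost surely. This copula is compact, so both (i) and (ii) fail.
\end{proof}

\section{Bandwidth choice}
In \cite{sbl} the bandwidth is selected by cross-validation in $[c\log n/n,b_n]$, where $\sqrt n\,b_n^2/\sqrt{\log\log n}\to0$. Let $\hat h$ be this or any other data-dependent bandwidth in that interval, the same for all $(u,v)$.

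If $\phi$ is flat and $C$ is compact, Corollary \ref{c1} gives $\|T_{n,\hat h}-T_C\|\to0$ almost surely. Singular values are $1$-Lipschitz in the operator norm, so all canonical correlations are then estimated consistently, uniformly in their index. For the Probit transformation, no selection rule in that interval has this property.

\begin{proposition}\label{p2}
Let $\phi=\Phi$ and $\varepsilon\in(0,1)$. There is an absolutely continuous compact copula with $\rho(C)\le\varepsilon$ for which the following holds. If $b_n\sqrt{\log n}\to0$, then almost surely, for infinitely many $n$,
$$\rho_{n,h}=1\qquad\text{for all }0<h\le b_n.$$
\end{proposition}

\begin{proof}(\textbf{Proposition \ref{p2}})
Take the copula of Lemma \ref{l4}, with $\mathcal N$ the set of all positive integers. By \eqref{nb}, for large $n$ and all $h\le b_n$, the rank $1$ is its own only neighbour. Apply Lemma \ref{l2} with $\ell=M=1$.
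\end{proof}

As $\Phi$ is one-to-one on the whole line, $\rho_{n,h}$ is here also the maximal correlation of the distribution function \eqref{est} itself. The failure is therefore not caused by the correction of the margins.

\section{An example}
The simulations in \cite{sbl} combine the Probit transformation with the Frank copula, whose density lies between two positive constants. For such copulas the threshold is lower than in Theorem \ref{t3}, but still far above $\log n/n$.

\begin{theorem}\label{t4}
Let $\phi=\Phi$, let the density of $C$ lie between two positive constants, and let $na_n$ be nondecreasing. Then \eqref{O} holds if and only if
$$\sum_{n\ge2}\frac1{n^2a_n^2\log n}<\infty.$$
In particular, if $a_n=n^{-1/2}(\log\log n)^\gamma$ for large $n$, it holds if and only if $\gamma>1/2$.
\end{theorem}

\begin{proof}(\textbf{Theorem \ref{t4}})
The series is $\sum t_n^2$, where $t_n=1/(na_n\sqrt{\log n})$ is nonincreasing. Put $\bar U_i=\min(U_i,1-U_i)$, $\bar V_i=\min(V_i,1-V_i)$ and $W_i=\max(\bar U_i,\bar V_i)$. Then $\mathbb P(W_i\le t)$ is of exact order $t^2$ on $(0,1/2]$. For any nonrandom $\tau_n\ge n^{-2/3}$, Chernoff's bound shows that almost surely, for large $n$ and all $i\le n$,
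\begin{equation}\label{ch}
\bar U_i\le\tau_n\ \Longrightarrow\ \bar R_i\le2n\tau_n\ \Longrightarrow\ \bar U_i\le4\tau_n,
\end{equation}
and likewise for the second coordinate.

\medskip
\noindent\textbf{Case 1.} The series diverges. It still diverges when restricted to the $n$ with $t_n\ge n^{-2/3}$. By the second Borel--Cantelli lemma, $W_n\le t_n$ for infinitely many such $n$. For these, \eqref{ch} and \eqref{nb} show that each rank of the last observation has at most
$$1+4nt_n\sinh\big(2\kappa/(nt_n)\big)\le1+9\kappa$$
neighbours at $h=a_n$, once $n$ is large. By Lemma \ref{l2}, \eqref{O} fails.

\medskip
\noindent\textbf{Case 2.} The series converges. Choose $\delta_j>0$ with $\sum_n\min(t_n,\delta_j)^2\le2^{-j}$, and put
$$\tau_n^2=n^{-4/3}+\sum_{j\ge1}\min(t_n,\delta_j)^2.$$
Then $\tau_n$ is nonincreasing and square summable, so $\tau_n=o(n^{-1/2})$. Also $\tau_n/t_n\to\infty$. Take integers $m_n\to\infty$ with $m_n\le\log n$ and $m_n=o(\tau_n/t_n)$, and a partition as in Proposition \ref{p1}.

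Call a block \emph{extreme} if it contains a rank with $\bar r\le n\tau_n$. For large $n$, all its ranks then have $\bar r\le2n\tau_n$. Let $\Lambda$ be multiplication by the indicator of the union of the extreme blocks. By \eqref{space}, the other blocks have diameter $O(m_na_nt_n/\tau_n)=o(a_n)$. So \eqref{block} gives
$$Q=E_nQ+\Lambda(\Id-E_n)Q+o(1)$$
in norm, uniformly in $h\ge a_n$. In view of \eqref{fact} and \eqref{mid}, it remains to show that $\Lambda P_n\Lambda$, $\Lambda P_nE_n$ and $E_nP_n\Lambda$ tend to zero in norm.

An observation with both ranks in extreme blocks has $W_i\le4\tau_n$, by \eqref{ch}. Almost surely, only finitely many $i$ satisfy $W_i\le4\tau_i$. Since $\tau_n$ decreases to zero, eventually no $i\le n$ has $W_i\le4\tau_n$. Then $\Lambda P_n\Lambda=0$.

Next, $\|\Lambda P_nE_n\|^2$ is the maximum, over blocks $B$, of the proportion of the observations with $S_i\in B$ whose rank $R_i$ lies in an extreme block. Given the $V_i$, the events $\{\bar U_i\le4\tau_n\}$ are independent, with probabilities $O(n^{-1/2})$. The probability that five of them occur within one block is at most $n\cdot O\big((n^{-1/2}\log n)^5\big)$, which is summable. Hence eventually $\|\Lambda P_nE_n\|^2\le5/m_n$. The same argument applies to $E_nP_n\Lambda$.
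\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{proof}(\textbf{Proposition \ref{p1}})
Write $m=m_n$. In both cases $C$ is compact and $m\to\infty$. Below, $A$ and $B$ are nonempty unions of blocks, seen as subsets of $(0,1]$, and
$$\nu_n(A,B)=\langle\ind_A,P_n\ind_B\rangle=\frac1n\#\{i:R_i\in A,\ S_i\in B\}.$$
We verify two discrepancy conditions and then deduce convergence in norm.
\begin{itemize}
\item[(D.i)] Almost surely, $\max_{A,B}|\nu_n(A,B)-\mu(A\times B)|\to0$.
\item[(D.ii)] For every $\varepsilon>0$ there is $\gamma>0$ such that almost surely, for large $n$, we have $\nu_n(A,B)\le\varepsilon(|A|+|B|)$ whenever $|A|+|B|\le\gamma$.
\end{itemize}
Let $A'$ be the union of the intervals $[U_{(r)},U_{(r')}]$ between order statistics, over the blocks $\{r,\dots,r'\}$ of $A$. Define $B'$ from the $V_i$ in the same way. If $\mu_n$ is the empirical measure of the $(U_i,V_i)$, then $\nu_n(A,B)=\mu_n(A'\times B')$.

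\medskip
\noindent\textbf{Verification of (D.i).}
Let $\mathcal A_n$ be the class of products of two unions of at most $n/m$ intervals. Since $m\to\infty$, it picks out at most $\big(\sum_{j\le2n/m}\binom{n+1}j\big)^2=e^{o(n)}$ subsets of any $n$ points. Put $\xi_n=\sup_{\mathcal A_n}|\mu_n-\mu|$. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl} gives $\mathbb P(\xi_n>t)\le8e^{o(n)}e^{-nt^2/32}$. So $\xi_n\to0$ almost surely, and it remains to compare $\mu(A'\times B')$ with $\mu(A\times B)$.

The proportion of the $U_i$ in $A'\cap[0,t]$ is $|A\cap[0,\widetilde C_n(t,1)]|$. Therefore
$$\left|\int_0^t(\ind_{A'}-\ind_A)\right|\le2\xi_n,\qquad0\le t\le1.$$
On the event $\xi_n\to0$, it follows that $\ind_{A'}-\ind_A\to0$ weakly in $L^2$ along every choice of sets $A=A_n$. The same is true for $B$. A compact operator maps weakly null sequences to null sequences. So, along every such choice,
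$$|\mu(A'\times B')-\mu(A\times B)|\le\|T_C^*(\ind_{A'}-\ind_A)\|+\|T_C(\ind_{B'}-\ind_B)\|\to0.$$

\medskip
\noindent\textbf{Verification of (D.ii).}
Let $\gamma\le1/e$. Fix an integer $s$ with $m\le s\le\gamma n$, and consider the pairs with $n(|A|+|B|)=s$. Each of $A$, $B$ has at most $j=\lfloor s/m\rfloor$ blocks. A \emph{grid set} is a union of cells $I_r$ forming at most $j$ intervals. The number of grid sets is at most
$$\sum_{l\le2j}\binom{n+1}l\le\left(\frac{en}j\right)^{2j}\le e^{2H},\qquad\text{where }H=\frac sm\log\frac{enm}s\ge\log n.$$

By Chernoff's bound, a grid set of length at least $(2s+48H)/n$ contains $s$ or fewer of the $U_i$ with probability at most $e^{-6H}$. The same holds for the $V_i$. Outside an event of probability $2e^{-4H}$, this happens for no such grid set. The cells contained in $A'$ then have total length less than $(2s+48H)/n$, since $A'$ contains at most $s$ of the $U_i$. Adding two cells for each interval, we find that $A'$, and likewise $B'$, lies in a grid set of length at most $w/n$, where $w=4s+48H$.

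The number of observations in the product of two fixed grid sets of length at most $w/n$ is binomial, with mean at most $w\eta_C(w/n)$. A binomial variable with mean $b$ is at least $y$ with probability at most $(eb/y)^y$. So this number reaches $\varepsilon s$ with probability at most $\vartheta^{\varepsilon s}$, where
$$\vartheta=\frac{ew\,\eta_C(w/n)}{\varepsilon s}.$$
We claim that, for small $\gamma$ and large $n$, uniformly in $s$,
\begin{equation}\label{claim}
\varepsilon s\log(1/\vartheta)\ge8H.
\end{equation}
There are at most $e^{4H}$ pairs of grid sets. Given \eqref{claim}, the probability of failure for a fixed $s$ is thus at most $3e^{-4H}\le3n^{-4}$. Summing over $s$ and $n$ then proves (D.ii).

\medskip
\textbf{Case (a).} For some $\delta>0$ and large $n$, we have $m\ge\delta\log n$. Hence $H/s\le2/\delta$ and $w\le\kappa_1s$, with $\kappa_1=4+96/\delta$. So $\vartheta\le e\kappa_1\eta_C(\kappa_1\gamma)/\varepsilon$. By compactness, this is at most $\exp(-16/(\delta\varepsilon))$ for small $\gamma$, which gives \eqref{claim}.

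\medskip
\textbf{Case (b).} Let $c_0$ bound the density, and put $z=\log(n/s)\ge\log(1/\gamma)\ge1$. Then $H/(sz)\le(2+\log m)/m\to0$. For large $n$ we thus have $w\le5sz$ and $8H\le\varepsilon sz/2$. Also $\vartheta\le25ec_0z^2e^{-z}/\varepsilon\le e^{-z/2}$ if $\gamma$ is small. Again \eqref{claim} follows.

\medskip
\noindent\textbf{From discrepancy to norm.}
Fix $\varepsilon\in(0,1)$. We show that almost surely, for large $n$ and all $A,B$,
\begin{equation}\label{disc}
|\nu_n(A,B)-\mu(A\times B)|\le\min\big\{|A|,\ |B|,\ \varepsilon\sqrt{|A||B|}\big\}.
\end{equation}
Both terms on the left lie in $[0,\min(|A|,|B|)]$. This gives the first two bounds, and also the third unless $\varepsilon^2<|A|/|B|<\varepsilon^{-2}$. In that remaining case, $|A|+|B|\le2\sqrt{|A||B|}/\varepsilon$. Take $\gamma$ from (D.ii) for $\varepsilon^2/2$, so small that also $\eta_C(\gamma)\le\varepsilon$. If $|A|+|B|\le\gamma$, both terms are at most $\varepsilon\sqrt{|A||B|}$. Otherwise $\sqrt{|A||B|}\ge\varepsilon\gamma/2$, and (D.i) applies. This proves \eqref{disc}.

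The last step is a form of the converse to the expander mixing lemma in \cite{bl}. Let $f,g\ge0$ be constant on blocks, with level sets $A_s=\{f>s\}$ and $B_t=\{g>t\}$. Then
$$|\langle f,(P_n-T_C)g\rangle|\le\int_0^\infty\!\!\int_0^\infty\min\big\{|A_s|,\ |B_t|,\ \varepsilon\sqrt{|A_s||B_t|}\big\}\,ds\,dt.$$
Recall that $\int_0^\infty s|A_s|\,ds=\|f\|^2/2$. The regions $t\le\varepsilon s$ and $s\le\varepsilon t$ therefore contribute at most $\varepsilon\|f\|^2/2$ and $\varepsilon\|g\|^2/2$. Elsewhere, use $2\sqrt{|A_s||B_t|}\le(s/t)|A_s|+(t/s)|B_t|$, which yields at most $\frac\varepsilon2\log(1/\varepsilon)(\|f\|^2+\|g\|^2)$. Splitting general $f$ and $g$ into positive and negative parts, we obtain
$$\|E_n(P_n-T_C)E_n\|\le2\varepsilon\log(e/\varepsilon).$$
Finally, $E_n\to\Id$ strongly because $m=o(n)$, so $\|E_nT_CE_n-T_C\|\to0$ by compactness. Letting $\varepsilon\to0$ along a sequence completes the proof.
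\end{proof}

\end{document}
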